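# Worst-Case Recall of Black-Box Language Model Training: When the Loss Has Order α, the Guarantee Has Order 2 − α

Claude

*Autonomous unpublished manuscript*

## Abstract

Verine et al. (2025) propose to raise the Recall of language models by reweighting the negative log-likelihood (NLL), notably with the *c-Div* loss of order $\alpha>1$. We determine how much Recall such losses can guarantee in the worst case. We consider a class of $M$ models whose probabilities of valid tokens are bounded below, one of which covers the target up to a constant factor. The learner reaches the class only through $M^{o(1)}$ training runs, each minimizing a function of the training likelihoods. It may reweight adaptively, and combine and decode the trained models in any way.

For $0\le\alpha<2$, when c-Div may be applied to both tokens and whole responses, the best guaranteed Precision–Recall curve is exactly the one implied by a bound on the Rényi divergence of order $2-\alpha$. Raising $\alpha$ therefore weakens the guarantee, and no convex nondecreasing function of the negative log-likelihoods improves on one NLL run. For arbitrary token-level losses on responses of length $L$, the best order is $1+1/L$, up to a factor on the missed mass that tends to one at the Recall end of the curve.

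## 1. Introduction

A language model has high Recall when it gives enough probability to the texts that the target distribution produces. Verine et al. (2025) argue that heating is a poor way to obtain it, and that the training loss should be changed instead. They introduce three reweighted forms of NLL: *TruncR*, *c-Div* and *$\lambda$-PR*. The c-Div loss weights each token by its current probability raised to the power $1-\alpha$. They identify it with an $\alpha$-divergence from a one-hot proxy of the target. They recommend $\alpha>1$, because divergences of higher order favor coverage.

There is room for a better loss. Suppose the class contains a model $Q^*\ge\lambda_0P$, where $P$ is the target. This model has perfect Recall at every point $\lambda\le\lambda_0$ of the Precision–Recall curve (PR-Curve). NLL need not find it, and the mass that NLL can miss decays only like $1/\log(1/\lambda)$ (Chen et al., 2025). We ask how much of this gap a change of loss can close.

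**Question 1.** *What Recall can c-Div guarantee, if one may also reweight the examples, retrain many times and choose any decoder?*

The answer depends on $\alpha$ in the direction opposite to the one intended. Since other losses might do better, we also ask:

**Question 2.** *How much can any token-level loss improve on the guarantee of NLL?*

We answer both questions for finite classes that contain such a $Q^*$ and have a probability floor on valid tokens. Training is treated as a black box, and the number of runs is subpolynomial in the class size.

- **The exact guarantee of c-Div.** Theorem 4.2 shows that, with whole-response losses allowed, order $\alpha\in[0,2)$ yields exactly Rényi order $2-\alpha$. For $\alpha>1$, a constant fraction of the target can be missed however small $\lambda$ is.
- **Optimality of NLL.** Corollary 4.3 shows that one NLL run is worst-case optimal among adaptive uses of convex nondecreasing functions of the negative log-likelihoods. This holds at every point of the PR-Curve.
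- **A barrier for token-level losses.** Theorem 5.2 shows that the best order is $1+1/L$, up to an explicit factor that tends to one as $\lambda\to0$. It covers all three proposed losses, the baselines GOLD and TaiLr, and their sums.

These are worst-case results, so they do not contradict the experiments of Verine et al. They show that a proof of the observed gains must use more than the existence of a covering model and the ability to minimize the loss.

## 2. Background

### 2.1 Generative Models

A prompt $c$ is drawn from a distribution on a finite set $\mathcal C$. A response is a sequence $x\in\mathcal V^L$, with $|\mathcal V|=V$. A model $Q$ specifies next-token distributions, and $Q(x\mid c)=\prod_l Q(x_l\mid c,x_{<l})$. The tempered model $Q^t$ raises each next-token distribution to the power $1/t$ and renormalizes. We write $\mathbb E_P$ for the expectation over a prompt and a response drawn from the target $P$.

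### 2.2 Precision and Recall

Following Sajjadi et al. (2018), the Recall at $\lambda>0$ is

$$\beta_\lambda(P\|Q)=\mathbb E_P\min\Big(1,\frac{Q(x\mid c)}{\lambda P(x\mid c)}\Big).$$

The Precision at $\lambda$ is $\lambda\beta_\lambda$, so these numbers determine the PR-Curve. We call $1-\beta_\lambda$ the *missed mass*.

For a positive random variable $X$, let $\|X\|_s=(\mathbb EX^s)^{1/s}$ and $\|X\|_0=\exp\mathbb E\log X$. This power mean is nondecreasing in $s\in\mathbb R$. The Rényi divergence of order $r>0$ is $D_r(P\|Q)=\log\|P/Q\|_{r-1}$, with the mean taken under $P$. The Recall implied by a bound on this divergence is

$$B_r(\lambda_0,\lambda)=\inf\{\beta_\lambda(P_0\|Q_0):\ D_r(P_0\|Q_0)\le\log(1/\lambda_0)\},$$

where $(P_0,Q_0)$ ranges over pairs of distributions on finite sets. It is nondecreasing in $r$.

### 2.3 Training as a Black Box

Fix $L\ge1$, $\lambda_0\in(0,1)$ and $\lambda>0$.

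**Definition 2.1 (Instance).** An instance of size $M$ with floor $\theta\in(0,1)$ consists of a prompt distribution, a target $P$ and a list of $M$ models, such that:

1. some listed model $Q^*$ satisfies $Q^*(x\mid c)\ge\lambda_0P(x\mid c)$ for all $c,x$;
2. every listed model satisfies $Q(x_l\mid c,x_{<l})\ge\theta$ for all $l$ whenever $P(x\mid c)>0$.

Softmax models whose logits differ by at most $Z$ satisfy the second condition with $\theta=e^{-Z}/V$.

Given independent training examples $(c^i,x^i)_{i\le n}$, put $q_{il}=Q(x^i_l\mid c^i,x^i_{<l})$ and $q_i=\prod_lq_{il}$. An *objective* is a real function of the numbers $q_{il}$.

**Definition 2.2 (Scheme).** Let $\mathcal F$ be a family of objectives. An $\mathcal F$-scheme receives the training set and performs $R$ *runs*. In each run it chooses an objective from $\mathcal F$ and receives a full description of the first listed model that minimizes it. Its choices may be random and may depend on all it has seen. It then outputs any model $\widehat Q$.

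The last step allows temperature scaling, truncation, ensembling and every other decoder.

**Definition 2.3 (Guaranteed Recall).** $\mathrm{Rec}(\mathcal F)$ is the supremum of the numbers $b$ with the following property. For every $V$ and $\theta$ there are $\mathcal F$-schemes, one for each $M$, with $R=M^{o(1)}$, such that $\mathbb E\,\beta_\lambda(P\|\widehat Q)\ge b$ on every instance of sufficiently large size $M$. The sample size may grow arbitrarily fast with $M$, but may not depend on the prompt set or the rest of the instance.

## 3. Related Works

The closest result is due to Chen et al. (2025). They bound the probability that $P/Q\ge N$ by $D_1(P\|Q)/\log(N/e)$. Their Proposition E.1 shows that the logarithmic rate is unavoidable for misspecified maximum likelihood, and they obtain better coverage from convex classes and tournaments. Their lower bound for misspecified likelihood concerns one estimator. Ours concern all adaptive schemes built from a family of losses, and are sharp.

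Rohatgi et al. (2025) prove an $\Omega(L)$ lower bound on the Hellinger approximation factor of learners that select a model of the class one position at a time. Jiang et al. (2026) study that factor for efficient proper learners. Theorem 5.2 is also a barrier for token-level training, but it concerns Recall and allows retraining and arbitrary outputs.

Reweighting has been used to boost generative models by Tolstikhin et al. (2017) and Zhong et al. (2019). The latter obtain pointwise coverage, assuming that every reweighted distribution can be approximated and that density ratios can be estimated. We assume neither. In classification, limits of convex losses and reweighting were shown by Long and Servedio (2010), Hu et al. (2018) and Zhai et al. (2023). Counting calls to an optimizer over a finite class follows Hazan and Koren (2016).

The function underlying c-Div is known as the $L_q$-likelihood (Ferrari and Yang, 2010) and, with another parametrization, as the $\alpha$-loss (Sypherd et al., 2019). For $\alpha>0$, its unconstrained minimizer is known to be the target at temperature $\alpha$. Gushchin et al. (2026) apply it to whole sequences.

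Our proofs borrow three ideas. The algorithm adapts the greedy mixtures of Li and Barron (1999). The lower bound uses a compression argument (Littlestone and Warmuth, 1986). It also uses the observation, standard in large deviations, that an average lies in a convex set whenever all its terms do (Bahadur and Zabell, 1979).

## 4. c-Div and PR-Curves

Define

$$\ell_\alpha(q)=\frac{1-q^{1-\alpha}}{1-\alpha},\qquad \ell_1(q)=-\log q.$$

Since $\nabla\ell_\alpha(q)=-q^{1-\alpha}\nabla\log q$, training with the detached c-Div weights is gradient descent on $\ell_\alpha$. GOLD (Pang and He, 2021), in the form used by Verine et al., is the case $\alpha=1/2$. TaiLr (Ji et al., 2023) with $\gamma=1$ is the case $\alpha=0$.

**Definition 4.1 (Losses of order $\alpha$).** $\mathcal F_\alpha$ is the family of convex nondecreasing functions of the token losses $\ell_\alpha(q_{il})$ and the response losses $\ell_\alpha(q_i)$.

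This family contains c-Div with arbitrary nonnegative weights. For $\alpha'\ge\alpha$, the loss $\ell_{\alpha'}$ is a convex increasing function of $\ell_\alpha$, so $\mathcal F_{\alpha'}\subseteq\mathcal F_\alpha$.

**Theorem 4.2 (Order $\alpha$ guarantees order $2-\alpha$).** *For every $\alpha\in[0,2)$, $L\ge1$, $\lambda_0\in(0,1)$ and $\lambda>0$,*

$$\mathrm{Rec}(\mathcal F_\alpha)=B_{2-\alpha}(\lambda_0,\lambda).$$

*This value is reached to any fixed accuracy with objectives $\sum_iw_i\ell_\alpha(q_i)$, a number of runs independent of $M$, and $O(\log M)$ examples. For $\alpha=1$, one unweighted run suffices.*

Proofs for this section are in Appendix A. The constants in our algorithm depend on $\theta$ and grow exponentially with $L$. Its purpose is to show that the impossibility bound is exact.

**Why the order is reversed.** Let $G$ be the current model. With weights $G^{\alpha-1}$, a run returns the model that maximizes the empirical mean $\|Q/G\|_{1-\alpha}$. If $G$ has poor Recall, $Q^*$ may be far larger than $G$ on a small set and somewhat smaller elsewhere. A power mean of positive order responds to those large ratios. A power mean of negative order nearly ignores them. Better weights would require knowing where $G$ is too small relative to $P$, and our construction hides this information.

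**Corollary 4.3 (NLL is optimal among convex losses).** *At every $\lambda$, one unweighted NLL run achieves the guarantee $\mathrm{Rec}(\mathcal F_1)=B_1(\lambda_0,\lambda)$.*

The family $\mathcal F_1$ contains NLL with any frozen nonnegative weights, and every token reweighting that is nonincreasing in the token's probability. It also contains TruncR as implemented in Appendix C of Verine et al., with its threshold at a quantile of the training likelihoods. That objective is a sum of the largest response losses, which is convex. We use this form of TruncR throughout.

To make the values explicit, let $g_\rho(z)=(z^\rho-1)/\rho$ and $g_0=\log$. For $\rho\ge0$ and $\lambda\le\lambda_0$, define

$$\Gamma_\rho=\sup_{z>1/\lambda}\ \frac{g_\rho(1/\lambda_0)}{g_\rho(z)}\Big(1-\frac1{\lambda z}\Big),\qquad \Lambda=\log(1/\lambda).$$

**Proposition 4.4 (Missed mass).** *Let $\lambda\le\lambda_0$.*

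1. *If $1<\alpha<2$, then*
$$\big(\lambda_0^{\alpha-1}-\lambda^{\alpha-1}\big)^{1/(2-\alpha)}\le B_{2-\alpha}\le\lambda_0^{(\alpha-1)/(2-\alpha)}.$$
2. *If $0\le\rho\le1$ and $\Lambda>1$, then $\Gamma_\rho\le1-B_{1+\rho}\le\frac{\Lambda}{\Lambda-1}\Gamma_\rho$.*
3. *As $\lambda\to0$ with $\lambda_0$ and $\rho>0$ fixed,*
$$\Gamma_0\sim\frac{\log(1/\lambda_0)}{\log(1/\lambda)},\qquad \Gamma_\rho\sim\frac{\rho^\rho}{(1+\rho)^{1+\rho}}\,(\lambda_0^{-\rho}-1)\,\lambda^\rho.$$

The worst-case missed mass therefore decays polynomially in $\lambda$ for $\alpha<1$ and logarithmically for $\alpha=1$. For $\alpha>1$ it does not tend to zero. Since the families are nested, the guaranteed Recall is zero for $\alpha\ge2$.

The c-Div loss favors heated models, so one might ask that the class contain them. The failure persists.

**Proposition 4.5 (Temperature inside training).** *Suppose each run minimizes over all $Q^t$, where $Q$ is a listed model and $t$ ranges over an arbitrary finite set containing $1$. Break ties by model, then by temperature. For every $\alpha>1$ and $\lambda>0$, the guaranteed Recall of $\mathcal F_\alpha$ is at most $\lambda_0^{\alpha-1}$.*

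## 5. Training with Token-Level Losses

Theorem 4.2 suggests taking $\alpha<1$, but its algorithm applies the loss to whole responses. We now show that this is essential for long responses.

**Definition 5.1 (Token-level families).** $\mathcal T$ is the family of objectives

$$\sum_{i,l}\phi_{il}(q_{il})+\Psi(\log q_1,\dots,\log q_n),$$

where the real functions $\phi_{il}$ are arbitrary and $\Psi$ is convex. Its subfamily $\mathcal T_\alpha$ consists of the objectives $\sum_{i,l}w_{il}\ell_\alpha(q_{il})$ with $w_{il}\ge0$.

A detached token weight $w(q)$ corresponds to $\phi(q)=\int_q^1w(u)\,du/u$. Thus $\mathcal T$ contains GOLD, TaiLr, c-Div and $\lambda$-PR, and the term $\Psi$ covers TruncR.

**Theorem 5.2 (Token-level losses guarantee order $1+1/L$).** *Let $\lambda\le\lambda_0$ and $\Lambda>1$. For every $L\ge1$,*

$$\Gamma_{1/L}\ \le\ 1-\mathrm{Rec}(\mathcal T)\ \le\ \frac{\Lambda}{\Lambda-1}\,\Gamma_{1/L}.$$

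*For $\alpha\in[0,1]$, the same bounds hold for $\mathcal T_\alpha$ with $\Gamma_{(1-\alpha)/L}$ in place of $\Gamma_{1/L}$. The lower bounds on missed mass remain true when runs range over temperatures as in Proposition 4.5.*

The proof, in Appendix B, spreads the advantage of $Q^*$ evenly over the $L$ tokens. A token-level loss cannot tell whether those small advantages accumulate within one response or are scattered over many.

**Corollary 5.3 (No first-order gain on long responses).** *Fix $\lambda_0$, and let $\lambda\to0$ with $\log(1/\lambda)=o(L)$. Then $1-\mathrm{Rec}(\mathcal T)$ and the worst-case missed mass $1-B_1$ of NLL are both $(1+o(1))\log(1/\lambda_0)/\log(1/\lambda)$.*

## 6. Numerical Values

The table evaluates our bounds at $\lambda_0=1/2$, $\lambda=10^{-6}$ and $L=1000$. As in Definition 2.3, the worst case is taken over all vocabularies and floors.

| Losses allowed | Best worst-case missed mass |
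|---|---|
| $\mathcal F_{1.4}$, an order used by Verine et al. | 37% to 38% |
| One NLL run, or all of $\mathcal F_1$ | 3.9% to 4.3% |
| All of $\mathcal T$ | 3.8% to 4.2% |
| $\mathcal F_{1/2}$ (weighted GOLD on whole responses) | $1.5\times10^{-4}$ to $1.8\times10^{-4}$ |
| $\mathcal F_0$ (weighted TaiLr, $\gamma=1$, on whole responses) | $2.5\times10^{-7}$ to $2.7\times10^{-7}$ |

## 7. Conclusion

In black-box training, convex Recall-oriented losses do not improve the worst-case Recall of NLL, and c-Div with $\alpha>1$ weakens it. Token-level losses gain almost nothing on long responses. Large gains come from the losses usually associated with Precision, once they are applied to whole responses and measured against the current model.

Our lower bounds do not cover learners that inspect gradients, or objectives that use probabilities of tokens outside the training set. They also do not cover global minimization of the nonconvex loss Trunc (Kang and Hashimoto, 2020). For token-level c-Div with $\alpha>1$ and $L>1$, we prove only an upper bound on the guaranteed Recall.

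## A. Proofs for Section 4

The three lemmas below also serve in Appendix B. We use the standard fact that, for $r>0$,

$$\Phi_r(P,Q)=g_{r-1}\big(e^{D_r(P\|Q)}\big)=\mathbb E_P\,g_{r-1}(P/Q)$$

is an $f$-divergence. It is therefore jointly convex and does not increase when outcomes are merged.

### A.1 A continuity lemma

**Lemma A.1.** *For $r,\varepsilon>0$ there is $\eta>0$ with the following property. If $D_r(P\|Q)\le\log(1/\lambda_0)+\eta$, then some pair $(P_0,Q_0)$ with positive rational entries satisfies*

$$D_r(P_0\|Q_0)<\log(1/\lambda_0),\qquad|\beta_\lambda(P_0\|Q_0)-\beta_\lambda(P\|Q)|\le\varepsilon.$$

*In particular, $\beta_\lambda(P\|Q)\ge B_r-\varepsilon$.*

*Proof.* Regard $P$ and $Q$ as distributions on one finite set, and mix each with the uniform distribution, with weight $\delta$. This multiplies $\Phi_r$ by at most $1-\delta$. It changes $\beta_\lambda=\sum\min(P,Q/\lambda)$ by at most $2\delta(1+1/\lambda)$. Choose $\delta\in(0,1)$ so that this is less than $\varepsilon$. Then choose $\eta$ with $(1-\delta)g_{r-1}(e^\eta/\lambda_0)<g_{r-1}(1/\lambda_0)$. The mixed pair has positive entries, so a close enough rational pair satisfies both conclusions. ∎

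### A.2 The algorithm

**Lemma A.2.** *For every $\eta_0>0$ there are schemes, using $O(\log M)$ examples and a number of runs independent of $M$, whose output $G$ satisfies the following with probability at least $1-\eta_0$.*

1. *For $\alpha\in[0,2)$, with objectives $\sum_iw_i\ell_\alpha(q_i)$ and $w_i\ge0$: $\ D_{2-\alpha}(P\|G)\le\log(1/\lambda_0)+\eta_0$.*
2. *For $\alpha\in[0,1]$, with objectives in $\mathcal T_\alpha$: $\ D_{1+(1-\alpha)/L}(P\|G)\le\log(1/\lambda_0)+\eta_0$.*

*For $\alpha=1$, one unweighted run suffices.*

*Proof.* Put $s=1-\alpha$ and $\eta=\min(1,\eta_0)/(2L)$. A *unit* $u$ is a response in part 1 and a token in part 2, and $Q(u)$ is its conditional probability. Set $\vartheta=\theta^L$ in part 1 and $\vartheta=\theta$ in part 2. Mixtures are formed between response distributions in part 1 and between next-token distributions in part 2. Every mixture of listed models then has $Q(u)\in[\vartheta,1]$ on valid units. Write $\widehat{\mathbb E}$ for the average over training units.

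Let $G_0$ be the result of an unweighted run. Given $G_j$, minimize

$$\widehat{\mathbb E}\big[G_j(u)^{\alpha-1}\ell_\alpha(Q(u))\big]=\widehat{\mathbb E}\,\ell_\alpha\big(Q(u)/G_j(u)\big)+\text{constant}.$$

Since $\mathbb E\,\ell_\alpha(X)=\ell_\alpha(\|X\|_s)$ and $\ell_\alpha$ is decreasing, the returned model $Q$ maximizes the empirical $\|Q/G_j\|_s$. If the maximum is at most $1+\eta$, output $G_j$. Otherwise set

$$G_{j+1}=(1-\tau)G_j+\tau Q,\qquad\tau=\eta\vartheta^2/2.$$

For $\alpha=1$ all weights equal one, so $G_0$ passes this test and no second run is needed.

*Number of runs.* At an update, $f=Q/G_j$ satisfies $\widehat{\mathbb E}f>1+\eta$, because $s\le1$. Also $|f-1|\le1/\vartheta$. The inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, gives

$$\widehat{\mathbb E}\log(G_{j+1}/G_j)\ge\tau\eta-\tau^2/\vartheta^2=\eta^2\vartheta^2/4.$$

As $\widehat{\mathbb E}\log G_j\in[\log\vartheta,0]$, there are at most $T=\lceil4\log(1/\vartheta)/(\eta\vartheta)^2\rceil$ updates.

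*Generalization.* The output lies in a set of at most $(T+1)M^{T+1}$ models that does not depend on the data. For each such $G$, the average of $\ell_\alpha(Q^*(u)/G(u))$ over the units of one example lies in $[\ell_\alpha(1/\vartheta),\ell_\alpha(\vartheta)]$. Apply Hoeffding's inequality and a union bound, with deviation $\ell_\alpha(1+\eta)-\ell_\alpha(1+2\eta)>0$. With $O(\log M)$ examples and probability at least $1-\eta_0$, the output satisfies

$$\|Q^*(u)/G(u)\|_s\le1+2\eta,\tag{1}$$

where $u$ is a uniformly chosen unit of a fresh example.

Part 1 follows from (1) and $Q^*\ge\lambda_0P$. For part 2, let $f_1,\dots,f_L$ be the token ratios $Q^*/G$ of a fresh example. If $s>0$, the arithmetic–geometric mean inequality gives

$$\mathbb E_P\prod_lf_l^{s/L}\le\mathbb E_P\frac1L\sum_lf_l^s\le(1+2\eta)^s.$$

Hence $\|\prod_lf_l\|_{s/L}\le(1+2\eta)^L$. For $s=0$ the same bound follows by adding logarithms. Using $Q^*\ge\lambda_0P$ again, we obtain $D_{1+s/L}(P\|G)\le\log(1/\lambda_0)+2L\eta$. ∎

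### A.3 Hiding a covering model

We treat three cases together. In each, only the first $L_0$ positions of a response are informative.

| Case | Family | $L_0$ | $s$ |
|---|---|---|---|
| (a) | $\mathcal F_\alpha$ | $1$ | $1-\alpha$ |
| (b) | $\mathcal T_\alpha$ | $L$ | $1-\alpha$ |
| (c) | $\mathcal T$ | $L$ | $1$ |

**Lemma A.3.** *Let $p$ be a random probability vector on $\mathbb Z_K$ that takes finitely many rational values, with rational probabilities. If $L_0>1$, assume that $p$ is always uniform on its support. Put $\xi=Kp(y)$, where $y$ is drawn from $p$. Suppose that*

$$\lambda_0^{1/L_0}\le\kappa<1\qquad\text{and}\qquad\kappa\|\xi\|_s<1.$$

*Then there are $V$, $\theta$ and an integer $N$, with $N=L$ in case (c), such that the following holds for all $M\ge2$ and $n,R\ge1$. Every scheme for the given family has an instance of size $M$ on which*

$$\mathbb E\,\beta_\lambda(P\|\widehat Q)\le\mathbb E\min\Big(1,\frac1{\lambda\xi^{L_0}}\Big)+R\Big(\frac{4L_0\log M}{M}\Big)^{1/N}+\frac2M.\tag{2}$$

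*If $\kappa$ is rational and $p$ is always uniform on its support, this remains true when runs range over temperatures.*

*Proof.* We construct a random instance and prove (2) on average over it.

**Step 1: the instance.** Let $W$ be the power mean of order $s$ of $k$ independent copies of $\kappa\xi$. By the law of large numbers and bounded convergence, $\mathbb EW\to\kappa\|\xi\|_s<1$ as $k\to\infty$. Fix $k$ with $\mathbb EW\le1$, taking $k=1$ in case (c). Put $N=kL_0$.

Splitting every token into the same number of equal parts multiplies $K$ without changing the law of $\xi$. The law of $W$ has rational probabilities. We may therefore assume that some function $w:\mathbb Z_K\to(0,\infty)$ has the law of $W$ when its argument is uniform.

The vocabulary consists of $\mathbb Z_K$ and some extra tokens that $P$ never uses. Prompts are uniform on a set of size $n^2M$. After position $L_0$, the target and all models emit a fixed token with probability one.

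For each prompt $c$, draw a copy $p_c$ of $p$. For each $l\le L_0$ and $1\le m<M$, draw uniform shifts $\sigma_{cl},\sigma^m_{cl}\in\mathbb Z_K$. All draws are independent. For $y\in\mathbb Z_K$ and $l\le L_0$, set

$$P(y\mid c,x_{<l})=p_c(y+\sigma_{cl}),\qquad Q^*(y\mid c,x_{<l})=\kappa\,p_c(y+\sigma_{cl}),$$

$$Q_m(y\mid c,x_{<l})=w(y+\sigma^m_{cl})/K.$$

The remaining masses, $1-\kappa$ and $1-\mathbb EW$, go to the extra tokens. The list is $Q_1,\dots,Q_{M-1},Q^*$, and we call the first $M-1$ models *decoys*. We have $Q^*\ge\kappa^{L_0}P\ge\lambda_0P$ on responses. The floor holds with $\theta=\kappa\min\xi/K$.

Fix the scheme's random seed. Condition on a training set whose prompts are distinct. An objective sees a model only through its *table* $v=(Kq_{il})_{i\le n,\,l\le L_0}$.

Because the shifts $\sigma_{cl}$ are uniform, the training responses are independent of the table $v^*$ of $Q^*$. Each row of $v^*$ is constant, and the row values are independent copies of $\kappa\xi$. Call this law $\nu^*$. The decoys are independent of one another and of $v^*$. The entries of a decoy's table are independent copies of $W$. Call this law $\nu$.

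**Step 2: decoys are averages of copies of $v^*$.** Take $N$ independent tables $v^{a,b}\sim\nu^*$, indexed by $a\in\mathbb Z_{L_0}$ and $1\le b\le k$. For $d\in\mathbb Z_{L_0}$, let $u^d_{il}$ be the power mean of order $s$ of

$$v^{d+l,1}_{il},\ \dots,\ v^{d+l,k}_{il}.$$

Different entries in a row of $u^d$ use disjoint sets of tables, and the rows are independent. Each $u^d$ therefore has law $\nu$. We claim that every allowed objective $F$ satisfies

$$\frac1{L_0}\sum_dF(u^d)\le\frac1N\sum_{a,b}F(v^{a,b}).\tag{3}$$

In cases (a) and (b), $\ell_\alpha(u^d_{il}/K)$ is the average over $b$ of $\ell_\alpha(v^{d+l,b}_{il}/K)$.

- In case (a), the response loss equals the first token loss and all other token losses vanish. So (3) is Jensen's inequality.
- In case (b), $F$ is linear in the token losses, and averaging over $d$ gives equality.

In case (c), $k=1$. For fixed $(i,l)$, the numbers $(u^d_{il})_d$ are a permutation of $(v^{a,1}_{il})_a$, so the terms $\phi_{il}$ contribute equally to both sides. Since the rows of each $v^{a,1}$ are constant,

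$$\sum_l\log u^d_{il}=\frac1L\sum_a\sum_l\log v^{a,1}_{il}.$$

Jensen's inequality then handles $\Psi$. This proves (3).

**Step 3: the scheme rarely receives $Q^*$.** Simulate the scheme on the list with $Q^*$ removed. Let $F_j$ be its $j$-th objective. Let $S_j$ be the set of tables on which $F_j$ is strictly smaller than at the returned decoy, and put $S=\bigcup_{j\le R}S_j$. No decoy has its table in $S$. If $v^*\notin S$, the real and simulated executions coincide, by induction on $j$.

We may assume that the middle term of (2) is less than one. This implies $M\ge9$ and $R\le M/4$, hence $M-1-R\ge M/2$. Put $\delta=4R\log M/M$.

Fix a sequence of $R$ decoy indices, and feed those decoys to the scheme as its answers. (Extend the scheme arbitrarily to answers it could never receive.) The resulting set $S$ depends on those decoys alone. If $\nu(S)>\delta$, the probability that all other decoys avoid it is at most $e^{-\delta M/2}=M^{-2R}$. There are at most $M^R$ sequences. So with probability at least $1-1/M$, the set $S$ of the simulation has $\nu(S)\le\delta$.

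Fix decoys for which this holds, and let $S_j'=S_j\setminus\bigcup_{i<j}S_i$. Draw fresh tables as in Step 2. The events "all $N$ tables lie in $S_j'$" are disjoint for different $j$. By (3), each implies that some $u^d$ lies in $S_j$. Therefore

$$\sum_j\nu^*(S_j')^N\le L_0\,\nu(S)\le L_0\delta.$$

Hölder's inequality gives

$$\nu^*(S)\le R^{1-1/N}(L_0\delta)^{1/N}=R\Big(\frac{4L_0\log M}M\Big)^{1/N}.$$

The table $v^*$ is independent of the simulation, so this bounds the conditional probability that the two executions differ.

**Step 4: the simulated output has low Recall.** Let $c$ be a prompt outside the training set. The simulated output $\widehat Q(\cdot\mid c)$ is independent of $p_c$ and its shifts. For each padded response $x\in\mathbb Z_K^{L_0}$ and each $h\ge0$,

$$\mathbb E\min\big(P(x\mid c),h/\lambda\big)=K^{-L_0}\,\mathbb E\min\Big(1,\frac{K^{L_0}h}{\lambda\xi^{L_0}}\Big)=:\psi(h).$$

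The function $\psi$ is concave and nondecreasing. Since $\widehat Q(\cdot\mid c)$ has mass at most one on these responses,

$$\sum_x\psi\big(\widehat Q(x\mid c)\big)\le K^{L_0}\psi(K^{-L_0})=\mathbb E\min\Big(1,\frac1{\lambda\xi^{L_0}}\Big).$$

The training prompts carry mass at most $n/|\mathcal C|$, and they fail to be distinct with probability at most $\binom n2/|\mathcal C|$. These two terms sum to at most $1/M$. Adding the two failure probabilities of Step 3 gives (2).

**Step 5: temperatures.** Suppose $\kappa$ is rational and $p$ is always uniform on its support $A$. After further splitting, $|A|/\kappa$ is always an integer. Spread the remaining mass of $Q^*$ evenly over $|A|(1/\kappa-1)$ extra tokens. Every next-token distribution of $Q^*$ is then uniform on its support, so $(Q^*)^t=Q^*$ for all $t$.

In the simulation, the returned temperature is determined by the objective and the returned decoy. Thus $S$ still depends only on $R$ decoys, and it still contains no table of an untempered decoy. Steps 3 and 4 apply unchanged. ∎

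### A.4 Proof of Theorem 4.2 and Corollary 4.3

Lemmas A.1 and A.2 give $\mathrm{Rec}(\mathcal F_\alpha)\ge B_{2-\alpha}$, with the stated resources.

For the converse, fix $\varepsilon>0$. By Lemma A.1, some pair $(P_0,Q_0)$ with positive rational entries satisfies

$$D_{2-\alpha}(P_0\|Q_0)<\log(1/\lambda_0),\qquad\beta_\lambda(P_0\|Q_0)\le B_{2-\alpha}+\varepsilon.$$

Choose $K$ so that every $KQ_0(a)$ is an integer. Let $p$ be the fixed vector that spreads each mass $P_0(a)$ evenly over $KQ_0(a)$ tokens. Then $\xi$ has the law of $P_0/Q_0$ under $P_0$, so $\lambda_0\|\xi\|_{1-\alpha}<1$.

Apply Lemma A.3(a) with $\kappa=\lambda_0$. The first term of (2) equals $\beta_\lambda(P_0\|Q_0)$, and the others tend to zero when $R=M^{o(1)}$. Letting $\varepsilon\to0$ proves the theorem. The corollary is the case $\alpha=1$. ∎

### A.5 Proof of Proposition 4.4

For a pair $(P,Q)$, write $A=\{Q<\lambda P\}$.

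*Part 1.* Put $r=2-\alpha\in(0,1)$. The divergence constraint reads $\sum P^rQ^{1-r}\ge\lambda_0^{1-r}$. It holds with equality if $Q$ is $P$ conditioned on a set of mass $\lambda_0^{(1-r)/r}$. The Recall of that pair is at most this mass, for every $\lambda$.

Conversely, the sum over $A$ is at most $\lambda^{1-r}$. By Hölder's inequality, the sum over $A^c$ is at most $P(A^c)^r\le\beta_\lambda^r$. Hence $\beta_\lambda^r\ge\lambda_0^{1-r}-\lambda^{1-r}$.

*Part 2.* For $z>1/\lambda$, put $\epsilon=g_\rho(1/\lambda_0)/g_\rho(z)<1$. The pair

$$P_0=(1-\epsilon,\ \epsilon,\ 0),\qquad Q_0=(1-\epsilon,\ \epsilon/z,\ \epsilon-\epsilon/z)$$

meets the constraint and has missed mass $\epsilon(1-1/(\lambda z))$. This gives the lower bound.

For the upper bound, take any pair that meets the constraint, and put $m=P(A)$. We may assume $m>0$. Then $Q(A)>0$, the ratio $z=m/Q(A)$ exceeds $1/\lambda$, and the missed mass is $m(1-1/(\lambda z))$. Merge the outcomes into $A$ and $A^c$. Since $g_\rho\ge\log$,

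$$g_\rho(1/\lambda_0)\ge m\,g_\rho(z)+(1-m)\log(1-m)\ge m\,(g_\rho(z)-1)\ge m\,g_\rho(z)\,(1-1/\Lambda).$$

The missed mass is therefore at most $\frac\Lambda{\Lambda-1}\Gamma_\rho$.

*Part 3.* For $\rho>0$, substituting $z=1/(\lambda y)$ gives

$$\Gamma_\rho=(\lambda_0^{-\rho}-1)\,\lambda^\rho\sup_{0<y<1}\frac{y^\rho(1-y)}{1-(\lambda y)^\rho}.$$

The denominator tends to one uniformly, and the numerator is largest at $y=\rho/(1+\rho)$. For $\rho=0$, we have $\Gamma_0\le\log(1/\lambda_0)/\Lambda$, and the choice $z=\Lambda/\lambda$ matches this asymptotically. ∎

### A.6 Proof of Proposition 4.5

For rational $\epsilon\in(0,1)$ and $h>1$, define the *sparse vector* $p$ as follows, with $K/h$ an integer. With probability $1-\epsilon$ it is uniform on $\mathbb Z_K$. Otherwise it is uniform on a fixed set of $K/h$ tokens. Then $\xi=1$ with probability $1-\epsilon$, and $\xi=h$ otherwise.

Choose a rational $\kappa\in[\lambda_0,1)$ and a rational $\epsilon\in(0,1)$ with $1-\epsilon>\kappa^{\alpha-1}$. For $s=1-\alpha<0$ we have $\mathbb E(\kappa\xi)^s\ge\kappa^s(1-\epsilon)>1$, so $\kappa\|\xi\|_s<1$. Lemma A.3(a), with temperatures, bounds the guaranteed Recall by $1-\epsilon+\epsilon/(\lambda h)$. Let $h\to\infty$, then $1-\epsilon\downarrow\kappa^{\alpha-1}$, and finally $\kappa\downarrow\lambda_0$. ∎

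## B. Proofs for Section 5

### B.1 Proof of Theorem 5.2

Put $s=1$ for $\mathcal T$ and $s=1-\alpha$ for $\mathcal T_\alpha$, and let $\rho=s/L$.

Since $\mathcal T_0\subseteq\mathcal T$, Lemmas A.1 and A.2 show in both cases that the guaranteed Recall is at least $B_{1+\rho}$. Proposition 4.4 then gives the upper bound on the missed mass.

For the lower bound, choose a rational $h>1$ with $z=h^L>1/\lambda$, and a rational $\epsilon$ with

$$0<\epsilon<g_\rho(1/\lambda_0)/g_\rho(z).$$

Use the sparse vector of Appendix A.6. It satisfies $\mathbb E\,g_\rho(\xi^L)=\epsilon\,g_\rho(z)<g_\rho(1/\lambda_0)$, which is equivalent to $\lambda_0^{1/L}\|\xi\|_s<1$. Hence some rational $\kappa\in[\lambda_0^{1/L},1)$ satisfies $\kappa\|\xi\|_s<1$.

Lemma A.3, in case (b) or (c) and with or without temperatures, bounds the guaranteed Recall by

$$\mathbb E\min\Big(1,\frac1{\lambda\xi^L}\Big)=1-\epsilon\Big(1-\frac1{\lambda z}\Big).$$

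Taking the supremum of the missed mass over $\epsilon$ and $h$ gives $\Gamma_\rho$. ∎

### B.2 Proof of Corollary 5.3

NLL belongs to $\mathcal T$. Theorem 5.2, Corollary 4.3 and Proposition 4.4 therefore give

$$\Gamma_{1/L}\le1-\mathrm{Rec}(\mathcal T)\le1-B_1\le\frac{\log(1/\lambda_0)}{\Lambda-1}.$$

For $z\ge1$ we have $\log z\le g_\rho(z)\le z^\rho\log z$. Taking $z=\Lambda/\lambda$ yields

$$\Gamma_{1/L}\ge\frac{\log(1/\lambda_0)}{\Lambda+\log\Lambda}\Big(1-\frac1\Lambda\Big)e^{-(\Lambda+\log\Lambda)/L}.$$

When $\Lambda\to\infty$ and $\Lambda=o(L)$, both bounds are $(1+o(1))\log(1/\lambda_0)/\Lambda$. ∎
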